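# A Short Proof of the Window Probability Formula for Sets of Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the formula of Atallah, Gwadera and Szpankowski for the probability that a window of size $w$, drawn from a memoryless source, contains at least one member of a finite set of serial episodes as a subsequence. The episodes may have different lengths and may share symbols, prefixes or subsequences. The proof cuts the window once, at the first symbol that can begin an episode. This expresses the probability through probabilities for episodes of strictly smaller total length, and the formula is that identity substituted into itself. No correspondence between windows and walks has to be established, and the formula for a single episode is not used. The same argument gives the formula for a parallel episode and, with matrices in place of symbol probabilities, covers Markov sources of any finite order.

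## 1 Introduction

An episode, in the sense of Mannila, Toivonen and Verkamo [6], is a pattern of events that must occur within one window of an event sequence, with gaps allowed. A *serial* episode prescribes the order of its events and a *parallel* episode does not. To judge whether episodes are seen unusually often, one needs the probability $P^{\exists}(w)$ that they occur by chance in a window of size $w$.

Gwadera, Atallah and Szpankowski [3] found this probability for one serial episode and a memoryless source. In [1] they treated a set of serial episodes, where the difficulty is that a window may contain several members and must be counted only once. Their main result [1, Theorem 1] writes $P^{\exists}(w)$ as a sum over the paths of a graph. It is stated for two episodes, with the remark that it extends to any number, and [1, Theorem 2] is its counterpart for a parallel episode. The derivation has three stages:

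1. A recurrence that removes one symbol from the window is turned into a graph with self-loops.
2. The walks of length $w$ from the start vertex to the end vertices are identified with the windows that contain an episode, each window arising once.
3. The walks are grouped by their underlying simple paths, and the groups are summed using the single-episode formula of [3].

The later treatments known to us also proceed one symbol at a time. The closest is that of Tatti [8, 9, 10]. He builds a finite state machine, proves that it detects the episode, and computes probabilities by a recursion in the window length; see in particular [10, Propositions 1–3]. This is an instance of Markov chain embedding, surveyed in [5]. To reach the path formula by this route one proves the machine correct, expands the $w$-th power of its transition matrix, and collects the self-loops.

The contribution of this paper is a proof that consists of one identity and one induction. In a one-symbol recurrence the unknown function appears on both sides, because the symbol removed may be of no use to any episode. That term produces the self-loops, and the later stages are spent resolving it. We remove instead the whole prefix of the window, up to and including its first useful symbol. The episodes then get shorter at every step, and each summand of the formula is obtained directly by substitution. The graph serves only to index the sum.

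The formulas of Theorems 1 and 2 are due to [1], and the ingredients of our proof are familiar. Matching a symbol at its first opportunity is the classical greedy rule for subsequences, which underlies [1, 3] as well. The operation $\mathbf U/a$ below is a form of Brzozowski's derivative [2]. Its mirror image appears in [8], where the proof of Proposition 13 also cuts a sequence at its last relevant symbol. Vatter [11] recently used a first-letter decomposition to shorten the proof of a different theorem on subsequences. What we add is the observation that one such cut proves the entire path formula. The central limit theorem and the detection algorithm of [1] are separate results, which we do not revisit.

Section 2 contains the proofs; Section 2.1 alone proves the main theorem. Section 3 compares the formulas with direct counts in three small cases.

## 2 Main Results

Let $\mathcal A$ be a finite alphabet and let $\mathbf S=(S_1,\dots,S_s)$, $s\ge1$, be a list of serial episodes, that is, of words over $\mathcal A$. A word *contains* another if it has it as a subsequence. Every word contains the empty word. Until Section 2.3 the source is memoryless: the symbols of a window are independent, and each equals $a$ with probability $P(a)$. For $B\subseteq\mathcal A$ we put $P(B)=\sum_{a\in B}P(a)$, and we take $0^0=1$.

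**Notation:** Let $\mathbf U=(U_1,\dots,U_s)$ be a list of words, some possibly empty.

- $H(\mathbf U)$ is the set of first symbols of its nonempty members, and $q(\mathbf U)=1-P(H(\mathbf U))$.
- $\mathbf U/a$ is the list obtained by deleting the first symbol of every member that begins with $a$. For instance, $(ab,ac,ba)/a=(b,c,ba)$.
- $\mathbf U$ is *final* if at least one member is empty.
- $P_{\mathbf U}(w)$ is the probability that a window of length $w$ contains at least one member. For $w<0$ we set $P_{\mathbf U}(w)=0$.

Thus $P^{\exists}(w)=P_{\mathbf S}(w)$, and a final list has $P_{\mathbf U}(w)=1$ for all $w\ge0$.

### 2.1 Analysis of $P^{\exists}(w)$ for a set of serial episodes

If $\mathbf U$ is not final, then for every integer $w$

$$
P_{\mathbf U}(w)=\sum_{a\in H(\mathbf U)}\ \sum_{n\ge0} q(\mathbf U)^n\,P(a)\,P_{\mathbf U/a}(w-n-1). \tag{1}
$$

Both sides vanish for $w\le0$, so let $w\ge1$. A window with no symbol in $H(\mathbf U)$ contains no member of $\mathbf U$. Cut any other window $x$ at its first symbol in $H(\mathbf U)$, writing $x=y\,a\,z$ with $a$ that symbol. For each $r$,

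$$
x\text{ contains }U_r\quad\Longleftrightarrow\quad z\text{ contains }(\mathbf U/a)_r. \tag{2}
$$

The reason is that no occurrence of $U_r$ can start in $y$. If $U_r$ does not begin with $a$, its occurrences therefore lie entirely in $z$. If $U_r=aV$, an occurrence of $U_r$ places $V$ in $z$, and an occurrence of $V$ in $z$ is completed by the $a$ at the cut.

The events "the cut is at position $n+1$ and its symbol is $a$", for $0\le n<w$ and $a\in H(\mathbf U)$, are disjoint. Each has probability $q(\mathbf U)^nP(a)$ and is independent of the last $w-n-1$ symbols. Together with (2), this proves (1).

To record repeated uses of (1), define an edge-labeled graph $G(\mathbf S)$ as follows.

- $\mathbf S$ is a vertex.
- If $\mathbf U$ is a vertex that is not final and $a\in H(\mathbf U)$, then $\mathbf U/a$ is a vertex, and an edge labeled $a$ leads from $\mathbf U$ to $\mathbf U/a$.

Every edge decreases the total length of the list, so the set $\mathcal R(\mathbf S)$ of paths from $\mathbf S$ to final vertices is finite. For a path in this set, write $k$ for its number of edges and $a_1,\dots,a_k$ for their labels. Write $q_t$ for the value of $q$ at the vertex that the $t$-th edge leaves.

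**Theorem 1** *For a memoryless source, any finite list $\mathbf S$ of serial episodes and any integer $w$,*

$$
P^{\exists}(w)=\sum_{path\in\mathcal R(\mathbf S)}P(a_1)\cdots P(a_k)\sum_{\substack{n_1,\dots,n_k\ge0\\ n_1+\dots+n_k\le w-k}}q_1^{n_1}\cdots q_k^{n_k}. \tag{3}
$$

*Proof.* We use induction on the total length of $\mathbf S$, for all $w$ at once. If $\mathbf S$ is final, the only path has $k=0$, and both sides equal $1$ for $w\ge0$ and $0$ for $w<0$.

Otherwise, collect the terms on the right with $a_1=a$ and $n_1=n$. The rest of the path ranges over $\mathcal R(\mathbf S/a)$, and the other exponents are subject to
$$n_2+\dots+n_k\le(w-n-1)-(k-1).$$
By induction these terms add up to $q(\mathbf S)^nP(a)P_{\mathbf S/a}(w-n-1)$. Summing over $a$ and $n$ gives $P_{\mathbf S}(w)$ by (1). ∎

To see that this is the formula of [1], take two episodes of lengths $m_1$ and $m_2$. Give the name $(i,j)$ to the list obtained by deleting the first $i$ symbols of $S_1$ and the first $j$ symbols of $S_2$. It is final when $i=m_1$ or $j=m_2$. Otherwise it has a single edge, to $(i+1,j+1)$, if $S_1[i+1]=S_2[j+1]$, and edges to $(i+1,j)$ and $(i,j+1)$ if these symbols differ. So $G(\mathbf S)$ is the graph of [1] without its self-loops, and $\mathcal R(\mathbf S)$ is the set called $\mathcal R$ there. Sorting the terms of (3) by the sum $g$ of the exponents gives

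$$
P^{\exists}(w)=\sum_{path\in\mathcal R}P(a_1)\cdots P(a_k)\sum_{g=0}^{w-k}\ \sum_{\sum n_{i,j}=g}\ \prod_{(i,j)}\bigl[1-P(\{S_1[i+1]\}\cup\{S_2[j+1]\})\bigr]^{n_{i,j}},
$$

where $(i,j)$ runs over the vertices of the path other than the last. This is [1, Theorem 1]. For $s=1$ there is only one path, and (3) is the single-episode formula of [3].

### 2.2 The case of a parallel episode

Let $S=S[1]\cdots S[m]$ be a parallel episode whose distinct symbols $b_1,\dots,b_s$ have multiplicities $c_1,\dots,c_s$. Now $P^{\exists}(w)$ is the probability that the window contains some permutation of $S$. This happens exactly when the window contains *all* members of the list
$$(b_1^{c_1},\dots,b_s^{c_s}),$$
where $b^c$ consists of $c$ copies of $b$. This encoding is also used in [10, Section 2].

Accordingly, replace "at least one member" by "every member" in the definitions of *final* and of $P_{\mathbf U}(w)$. A final list still has $P_{\mathbf U}(w)=1$ for $w\ge0$. A list that is not final has a nonempty member, so every window counted by $P_{\mathbf U}(w)$ still has a symbol in $H(\mathbf U)$. The equivalence (2) was proved for each nonempty member separately, and it is trivial for empty members. Hence (1) holds, and (3) follows by the same induction.

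For the list above, each edge deletes exactly one symbol. The paths therefore spell the distinct permutations $a_1\cdots a_m$ of $S$, and the vertex that the $t$-th edge leaves has $H=\{a_t,\dots,a_m\}$. We have proved the following.

**Theorem 2** *For a memoryless source, a parallel episode $S$ of length $m$ (repeated symbols allowed) and any $w\ge0$,*

$$
P^{\exists}(w)=P(S)\sum_{a_1\cdots a_m}\ \sum_{\substack{n_1,\dots,n_m\ge0\\ n_1+\dots+n_m\le w-m}}\ \prod_{t=1}^{m}\bigl(1-P(\{a_t,\dots,a_m\})\bigr)^{n_t},
$$

*where $P(S)=\prod_{i=1}^mP(S[i])$ and the outer sum runs over the distinct permutations of $S$.*

If each vertex is named by the submultiset of symbols deleted so far, our graph becomes the graph $G_{\|}(S)$ of [1] without its self-loops, and the statement becomes [1, Theorem 2]. In [1] submultisets are written as binary vectors. When $S$ has repeated symbols, vectors that describe the same submultiset must be read as one vertex.

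### 2.3 Markov sources

The two theorems of [1] concern memoryless sources, but the authors point out that their enumeration of windows also applies to Markov sources, which they study in [4]. The cut applies equally, since (2) is a statement about words.

We use the standard finite-state description of a source (see, e.g., [7]). Let $M_a[c,c']$ be the probability that the source, in state $c$, emits $a$ and moves to state $c'$. Then $\sum_aM_a\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the all-ones column vector. Let the row vector $\mu$ be the distribution of the state just before the window. A window $x=x_1\cdots x_w$ has probability $\mu M_x\mathbf 1$, where $M_x=M_{x_1}\cdots M_{x_w}$. A Markov source of order $d$ has this form, with the last $d$ symbols as its state.

Replace $P_{\mathbf U}(w)$ by the vector $\mathbf P_{\mathbf U}(w)=\sum_xM_x\mathbf 1$, summed over the same windows as before, and put $Q(\mathbf U)=\sum_{b\notin H(\mathbf U)}M_b$. The vector is zero for $w<0$, and it equals $\mathbf 1$ when $\mathbf U$ is final and $w\ge0$. For any other list, sum $M_x=M_yM_aM_z$ over the cuts $x=yaz$. By (2),

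$$
\mathbf P_{\mathbf U}(w)=\sum_{a\in H(\mathbf U)}\ \sum_{n\ge0}Q(\mathbf U)^nM_a\,\mathbf P_{\mathbf U/a}(w-n-1).
$$

The induction of Theorem 1, with the factors kept in this order, followed by multiplication by $\mu$, gives the next result.

**Theorem 3** *For a finite-state source as above, and for either a finite list of serial episodes or a parallel episode,*

$$
P^{\exists}(w)=\sum_{path}\ \sum_{\substack{n_1,\dots,n_k\ge0\\ n_1+\dots+n_k\le w-k}}\mu\,Q_1^{n_1}M_{a_1}\cdots Q_k^{n_k}M_{a_k}\mathbf 1.
$$

*The paths are those of Section 2.1 or Section 2.2, respectively, and $Q_t$ is the value of $Q$ at the vertex that the $t$-th edge leaves.*

## 3 Examples

The following episodes are taken from the illustrations in [1]. The source is memoryless and uniform on $\mathcal A=\{a,b,c,d\}$. The examples are not needed for the proofs.

### 3.1 Two serial episodes with a common prefix

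Let $\mathbf S=(ab,ac)$ and $w=3$. The paths spell $ab$ and $ac$, and both have $(q_1,q_2)=(\frac34,\frac12)$. Theorem 1 gives
$$P^{\exists}(3)=\frac2{16}\Bigl(1+\frac34+\frac12\Bigr)=\frac{18}{64},$$
in agreement with the 18 windows described in [1, Table 1].

### 3.2 Two serial episodes with no common symbol

Let $\mathbf S=(ab,cd)$ and $w=4$. The paths spell $ab$, $cd$, $acb$, $acd$, $cab$ and $cad$, and every $q_t$ equals $\frac12$. Hence
$$P^{\exists}(4)=\frac2{16}\Bigl(1+\frac22+\frac34\Bigr)+\frac4{64}\Bigl(1+\frac32\Bigr)=\frac{128}{256}.$$
Counting directly, 67 windows contain $ab$, 67 contain $cd$ and 6 contain both, for a total of 128.

### 3.3 A parallel episode with a repeated symbol

Let $S=acc$ and $w=4$. For the permutations $acc$, $cac$ and $cca$, the sum $q_1+q_2+q_3$ equals $2$, $\frac74$ and $\frac74$. Theorem 2 gives
$$P^{\exists}(4)=\frac1{64}\Bigl(3+2+\frac74+\frac74\Bigr)=\frac{34}{256}.$$
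The windows in question are the rearrangements of $accc$, $aacc$, $abcc$ and $accd$, and there are $4+6+12+12=34$ of them.

## 4 Conclusions

For a memoryless source, the path formula of [1] follows from a single cut of the window and an induction on the total length of the episodes. Double counting cannot arise, because a window has at most one first useful symbol. Since the cut acts on each episode separately, the same proof covers any finite number of serial episodes as well as a parallel episode. Since it is a decomposition of words, it also carries over to finite-state sources.
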